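# On the Stability of the Intersection Property of Conditional Independence and its Application to Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intersection property derives $X\perp(A,B)\mid C$ from $X\perp A\mid B,C$ and $X\perp B\mid A,C$. For continuous densities, Peters (2014) showed that it holds after conditioning on a label for classes of components of the support. We prove a version for approximate independence and determine its optimal rate. If $I(A;B\mid C)\le J$, then for every $\alpha>0$ there is a label $W$ with $H(W\mid A,C)+H(W\mid B,C)\le\alpha$ such that all variables $X$ satisfy
$$I(X;A,B\mid C,W)\le\lambda\,\big[I(X;A\mid B,C)+I(X;B\mid A,C)\big],$$
where $\lambda$ depends only on $J$ and $\alpha$. If the label may use an independent random seed and $J\ge1$, the best $\lambda$ has order
$$1+\frac J\alpha+\frac{J^2}{\alpha^2\,(J+\log^+(1/\alpha))}.$$
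No continuity, positivity or bound on the dimension is needed. It follows that, in the presence of a density, the intersection property is equivalent to its approximate version.

## 1 Introduction

### 1.1 Application to Causal Inference

Identifiability proofs for additive noise models (Peters et al., 2014) require that a variable remains dependent on a parent when further non-descendants are conditioned on. This step uses the intersection property, and Peters (2014) determined when it is available for continuous densities.

With finitely many observations, one can at best establish that a dependence is small. It therefore matters whether two almost valid premises give an almost valid conclusion.

### 1.2 Main Contributions

Proposition 1 turns the weak intersection property of Peters into an inequality that is linear in the error of the premises. One label serves all variables $X$, and the constant depends on the distribution only through a bound on $I(A;B\mid C)$. Proposition 2 shows that our constant for seeded labels is optimal up to a universal factor, for all $J\ge1$ and $\alpha>0$.

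Corollary 1 strengthens Peters' characterization. It drops continuity and shows that the condition for the exact property already gives the approximate one, uniformly in $X$. Section 2 explains why the label must be allowed a small error, and Section 4 gives the application to causal discovery.

### 1.3 Conditional Independence and the Intersection Property

Variables take values in standard Borel spaces, and conditional statements hold almost surely. Logarithms are natural, $D$ is relative entropy and $h$ is binary entropy. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. We write
$$Z=(A,B,C),\qquad T_1=(A,C),\qquad T_2=(B,C),$$
and use two assumptions.

* **(D)** Given $C$, the law of $(A,B)$ has a density $r$ with respect to the product of its two marginals.
* **(I)** $I(A;B\mid C)\le J$, where $0<J<\infty$.

Assumption (D) follows from (I). It also follows from the existence of a joint density with respect to a product measure.

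**Definition 1 (Defect).** The defect of $X$ is
$$\varepsilon(X)=I(X;B\mid A,C)+I(X;A\mid B,C)=\sum_{i=1,2}I(X;Z\mid T_i).$$
The intersection property holds for $X$ if $\varepsilon(X)=0$ implies $I(X;Z\mid C)=0$.

Let $U$ generate, up to null sets, the intersection of the completed $\sigma$-fields of $T_1$ and $T_2$. In particular, $C$ is a function of $U$. It is known that $\varepsilon(X)=0$ if and only if $X\perp Z\mid U$ (Dawid, 1980; see also San Martín et al., 2005). For finite variables this is the double Markov property (Csiszár and Körner, 2011, Problem 16.25). Berti et al. (2008) and Peters (2014) relate $U$ to the support of a density. Boege (2025) surveys the subject, and Hayashi and Zhao (2026) treat quantum states. These results concern exact independence.

Linear bounds without a label are known with constants that depend on the distribution. Examples include finite distributions with connected support (Makarychev and Makarychev, 2005) and approximate tensorization of entropy under weak dependence (Caputo et al., 2015). Makarychev et al. (2002) extract common information from long independent repetitions. Kaced and Romashchenko (2013) show that a consequence of the double Markov property has no version with universal linear error. A question related to ours, on approximately deterministic "maximal redunds", was posed informally by Wentworth and Lorell (2025). We know of no earlier bound of the form in Proposition 1. The tools we borrow are credited in Section 6.

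## 2 Counter Example

**Example 1.** Let $V$ be a fair sign and $N_A,N_B,N_X$ standard Gaussian, all independent. For $t>0$ put
$$A=tV+N_A,\qquad B=tV+N_B,\qquad X=\tanh B+N_X,$$
and let $C$ be constant. The density of $(X,A,B)$ is smooth and strictly positive, so $U$ is constant and the intersection property holds. Also $I(A;B)\le H(V)=\log2$. Nevertheless, as $t\to\infty$,
$$\varepsilon(X)\le\tfrac12\mathbb E(\tanh B-\tanh A)^2\to0,\qquad \liminf I(X;A,B)\ge I(V+N_X;V)>0.$$
The second statement uses data processing and lower semicontinuity of mutual information.

Conditioning on $U$ therefore gives no uniform approximate statement. The variable $W=\operatorname{sign}B$ repairs this, since $I(X;A,B\mid W)\le\frac12\mathbb E(\tanh B-W)^2\to0$. It is not a function of $A$, but $H(W\mid A)\to0$.

## 3 Stability of the intersection property

**Definition 2 (Labels).** A *label* is a countably valued function $W$ of $Z$. A *seeded label* is a countably valued function $W$ of $(Z,R)$, where the seed $R$ is independent of $(X,Z)$ for all $X$ under consideration. Its *cost* is
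$$H(W\mid A,C,R)+H(W\mid B,C,R).$$
It is *$\lambda$-stable* if
$$I(X;A,B\mid C,W,R)\le\lambda\,\varepsilon(X)\qquad\text{for all }X.$$
For a label, $R$ is omitted.

Thus a label is a partition of the support, and a seeded label is a random partition. The variable $U^C$ of Peters is a label of cost zero, and his weak intersection property is the last inequality for those $X$ with $\varepsilon(X)=0$. Put
$$\Lambda(J,\alpha)=1+\frac J\alpha+\frac{J^2}{\alpha^2\,(J+\log^+(1/\alpha))}.$$

**Proposition 1 (Stable Weak Intersection Property).** *Assume (I) and let $\alpha>0$.*

*(i) There is a label of cost at most $\alpha$ that is $10^4(1+J/\alpha)^2$-stable.*

*(ii) If $J\ge1$, there is a seeded label of cost at most $\alpha$ that is $K\Lambda(J,\alpha)$-stable, where $K$ is a universal constant.*

**Proposition 2 (Failure of Better Rates).** *There is a universal $c>0$ with the following property. For all $J\ge1$ and $\alpha>0$ there are finite-valued $X,A,B,C$ satisfying (I), $X\perp B\mid A,C$ and $\varepsilon(X)>0$, such that every seeded label of cost at most $\alpha$ has*
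$$I(X;A,B\mid C,W,R)\ge c\,\Lambda(J,\alpha)\,\varepsilon(X).$$

Part (ii) is therefore optimal, even if the label may be adapted to $X$ and one premise holds exactly. For fixed $J\ge1$ and $\alpha\to0$, the best constant has order $\alpha^{-2}/\log(1/\alpha)$. The exponent of $\alpha$ in part (i) is optimal too. We do not determine the best constant without a seed: there our bounds differ by a factor of order at most $J+\log^+(1/\alpha)$.

For a single $X$ with $0<\varepsilon=\varepsilon(X)<\infty$, the seed can be fixed by averaging. With $\alpha=\max\{(J\varepsilon)^{1/3},(J\varepsilon)^{1/2}\}$, part (ii) then gives a label with
$$H(W\mid A,C)+H(W\mid B,C)+I(X;A,B\mid C,W)\lesssim (J\varepsilon)^{1/3}+(J\varepsilon)^{1/2}+\varepsilon .$$

For a fixed law of $Z$, we can return from $W$ to $U$. Let $\|\cdot\|_{TV}\in[0,1]$ denote total variation distance.

**Corollary 1 (Stable Intersection Property).** *Assume (D). Whenever $\varepsilon(X_k)\to0$, we have $\mathbb E\|P_{X_k\mid Z}-P_{X_k\mid U}\|_{TV}\to0$, and under (I) also $I(X_k;Z\mid U)\to0$. Consequently, the following are equivalent.*

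1. *The intersection property holds for all $X$.*
2. *$U$ is a function of $C$.*
3. *$\varepsilon(X_k)\to0$ always implies $\mathbb E\|P_{X_k\mid A,B,C}-P_{X_k\mid C}\|_{TV}\to0$.*

*Under (I), the conclusion in 3 can be replaced by $I(X_k;A,B\mid C)\to0$.*

The equivalence of 1 and 2 is the classical part. The corollary shows that Peters' condition on the support, which guarantees 1, also guarantees 3.

## 4 Application to Causal Discovery

Let $X_1,\dots,X_p$ be Markov with respect to a directed acyclic graph, with parents $\mathbf{PA}_i$ and non-descendants $\mathbf{ND}_i$. Fix an edge $j\to i$ and a set $S$ with $\mathbf{PA}_i\setminus\{j\}\subseteq S\subseteq\mathbf{ND}_i\setminus\{j\}$. Put
$$A=X_j,\qquad B=X_{S\setminus\mathbf{PA}_i},\qquad C=X_{\mathbf{PA}_i\setminus\{j\}},$$
and call $\theta=I(X_i;X_j\mid C)$ the strength of the edge.

**Proposition 3.** *Assume (I). For each $\alpha>0$ there is a label $W$ of cost at most $\alpha$, depending only on the law of $(A,B,C)$, such that*
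$$\theta\le I(X_i;W\mid C)+10^4(1+J/\alpha)^2\,I(X_i;X_j\mid X_S).$$
*If $U$ is a function of $C$, then for each $\theta_0>0$ there is $\delta>0$ such that $\theta\ge\theta_0$ implies $I(X_i;X_j\mid X_S)\ge\delta$. The number $\delta$ does not depend on the structural equation of $X_i$.*

Peters gave an example in which an edge disappears upon conditioning, because its effect passes through a discrete variable that the parent shares with another node. Proposition 3 shows that under (I) every nearly disappearing edge is approximately of this kind.

## 5 Conclusion

A bound on $I(A;B\mid C)$ suffices to cut a distribution, at arbitrarily small cost, into pieces on which the intersection property holds with linear error. For random partitions we have determined the trade-off between cost and error up to universal constants. The exact trade-off for a single fixed partition is not settled here.

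## 6 Proofs

A subscript $G$ on $H$, $I$ or $\varepsilon$ refers to the measure $P(\cdot\mid G)$. We use the chain rule freely, as well as the fact that $I(X;Z\mid T)$ is the supremum of its values over finite quantizations of $X$. The best guess of $W$ from $T$ fails with probability at most $H(W\mid T)$, because $1-\max_w p_w\le-\log\max_wp_w\le H(p)$.

### 6.1 Two lemmas

**Lemma 1.**

*(a) If $X\perp T\mid Z$, then $I(X;Z\mid T)=\min_Q\mathbb E\,D(P_{X\mid Z}\|Q_T)$, the minimum being over kernels $Q$. Hence $I(X;Z\mid S,T)\le I(X;Z\mid T)$ if $X\perp(S,T)\mid Z$.*

*(b) $I(Y;Z\mid C)\le I(A;B\mid C)+\varepsilon(Y)$ for every $Y$.*

*(c) Under (D), every event $G\in\sigma(Z)$ satisfies $P(G)I_G(A;B\mid C)\le\mathbb E[1_G\log^+r]+h(P(G))$.*

*Proof.* Part (a) is the usual variational formula for mutual information.

For (b), write $I(Y;Z\mid C)=I(Y;B\mid C)+I(Y;A\mid B,C)$. The first term is at most $I(Y,A;B\mid C)=I(A;B\mid C)+I(Y;B\mid A,C)$.

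For (c), mutual information is at most the divergence from any product law. Given $C$ and $G$, the law of $(A,B)$ has density $1_Gr/P(G\mid C)$ with respect to $P_{A\mid C}\otimes P_{B\mid C}$. Integrate its logarithm and apply Jensen's inequality to $-x\log x$. ∎

The next lemma is an increment argument of the kind used for graph clustering (Kannan et al., 2004) and for the entropic regularity lemma (Tao, 2006). A *channel* is a variable specified by its conditional law given $Z$. Different channels are taken conditionally independent given $Z$. Write $\varepsilon(X\mid Y)=\sum_iI(X;Z\mid T_i,Y)$. By Lemma 1(a), $\varepsilon(X\mid Y)\le\varepsilon(X)$.

**Lemma 2.** *Assume (I) and let $\kappa>1$. Let $\mathcal K$ be either all finite-valued channels or all finite-valued functions of $Z$. There is a sequence $Y=(Y_1,Y_2,\dots)$ in $\mathcal K$ with*
$$\varepsilon(Y)\le\frac J{\kappa-1},\qquad I(X;Z\mid C,Y)\le\kappa\,\varepsilon(X\mid Y)\quad\text{for all }X\in\mathcal K.$$

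*Proof.* Given $Y^m=(Y_1,\dots,Y_m)$, put
$$g_m(X)=I(X;Z\mid C,Y^m)-\kappa\,\varepsilon(X\mid Y^m),\qquad s_m=\sup_{X\in\mathcal K}g_m(X).$$
Constant $X$ gives $g_m(X)=0$, so we can choose $Y_{m+1}$ with $g_m(Y_{m+1})\ge\min(1,s_m/2)\ge0$. The chain rule and Lemma 1(b) give
$$0\le\sum_{m<N}g_m(Y_{m+1})=I(Y^N;Z\mid C)-\kappa\,\varepsilon(Y^N)\le J-(\kappa-1)\varepsilon(Y^N).$$
Thus $\varepsilon(Y)=\lim_N\varepsilon(Y^N)\le J/(\kappa-1)$, and $s_m\to0$. Since $X$ is finite-valued, martingale convergence lets us pass to the limit in $g_m(X)\le s_m$. ∎

### 6.2 Proof of Proposition 1(i)

We need a Cheeger inequality for entropy. The level-set method is classical; see Ledoux (1994) for its use with logarithmic Sobolev inequalities. Put $\phi(t,m)=t\log(t/m)-t+m$.

**Lemma 3.** *Let $f$ take values in $[0,1]$, let $\mathcal F_1,\mathcal F_2$ be $\sigma$-fields, and let $\kappa\ge1$. Suppose that for almost all $u$,*
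$$h(P(f>u))\le\kappa\sum_i\mathbb E\,h(P(f>u\mid\mathcal F_i)).$$
*Then $\mathbb E\phi(f,\mathbb Ef)\le10^4\kappa^2\mathcal E$, where $\mathcal E=\sum_i\mathbb E\phi(f,\mathbb E[f\mid\mathcal F_i])$.*

*Proof.* **Step 1: two facts about level sets.** Consider any law of $f$ with mean $\mu>0$. Let $d=\mathbb E\phi(f,\mu)$, and let $\bar p(u)$ be $P(f>u)$ for $u>\mu$ and $P(f\le u)$ for $u<\mu$. Since $\phi(t,\mu)=\int_\mu^t\log(u/\mu)\,du$,
$$d=\int_0^\infty\bar p(u)\,|\log(u/\mu)|\,du.\tag{1}$$
For $\beta>1$, Gibbs' inequality with trial probability $1/(1+(u/\mu)^\beta)$ for $\{f>u\}$ gives
$$h(P(f>u))\le\beta\,\bar p(u)|\log(u/\mu)|+\min(u/\mu,\mu/u)^\beta .$$
The right side integrates to at most $\beta d+2\mu/(\beta-1)$. Optimizing over $\beta$ yields
$$\int_0^\infty h(P(f>u))\,du\le d+3\sqrt{\mu d}.\tag{2}$$

**Step 2: weights.** We may assume $\mathbb Ef>0$. Let $m_0$ be a median of $f$ and $m=\max(m_0,\mathbb Ef/4)$. Let $S_u=\{f>u\}$ for $u>m$ and $S_u=\{f\le u\}$ for $u<m$, and put $q(u)=P(S_u)$. Define
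$$\ell(u)=\begin{cases}\log(u/m)&u>m,\\ 1-u/m&u<m\text{ and }m=m_0,\\ 0&\text{otherwise,}\end{cases}\qquad\Phi=\int_0^\infty q\ell\,du<\infty.$$
Then $\ell(u)\le|\log(u/m)|$, and $q\le\frac12$ wherever $\ell>0$. We claim
$$\mathbb E\phi(f,\mathbb Ef)\le\mathbb E\phi(f,m)\le2\Phi.\tag{3}$$
The first inequality holds because the mean minimizes $\mathbb E\phi(f,\cdot)$. For the second, the event $\{f>m\}$ contributes exactly $\int_m^\infty q\ell$. If $m=m_0$, use $\phi(t,m)\le(m-t)^2/m=2\int_t^m\ell$ for $t<m$. Otherwise $\mathbb Ef=4m$. Then $\{f<m\}$ contributes at most $m$, while $\{f>m\}$ contributes at least $\phi(4m,m)\ge m$ by Jensen's inequality. This proves (3).

Put $w=\ell/\log(1/q)$ where $q\ell>0$, and $w=0$ elsewhere. Then $w\le\frac32\ell$. Also $w\le3$: for $u>m$, Markov's inequality gives $q\le4m/u$, so $\ell\le\log(4/q)\le3\log(1/q)$. With $q_i(u)=P(S_u\mid\mathcal F_i)$, the hypothesis gives
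$$\Phi\le\int h(q)w\,du\le\kappa\sum_i\mathbb E\int h(q_i)w\,du.\tag{4}$$

**Step 3: near and far levels.** Fix $i$, and now write $\mu=\mathbb E[f\mid\mathcal F_i]$ and $d=\mathbb E[\phi(f,\mu)\mid\mathcal F_i]$. The event $\mu=0$ contributes nothing to (4). Otherwise put $a=\min(1,|\log(\mu/m)|)$. Call $u$ *near* if $|\log(u/m)|\le2|\log(\mu/m)|$, and *far* if not.

On near levels $w\le3a$, so by (2) they contribute at most $3d+9\sqrt{\mu a^2d}$ to the inner integral. The inequality $x-1+e^{-x}\ge\frac13\min(1,x^2)$ gives $\mu a^2\le3\phi(\mu,m)$. Hence $\mathbb E[\mu a^2]\le6\Phi$ by Jensen's inequality and (3). By Cauchy–Schwarz, the expected near contributions for $i=1,2$ sum to at most $3\mathcal E+32\sqrt{\Phi\mathcal E}$.

A far level lies on the same side of $\mu$ as of $m$, and has $\ell(u)\le2|\log(u/\mu)|$. By (1), $\int_{\rm far}q_i\ell\le2d$. We apply $h(t)\le t\log(e/t)\le t\log(1/s)+s$ with $s=q/(6\kappa)$ and get
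$$h(q_i)w\le(1+\log_2(6\kappa))\,q_i\ell+\frac{q\ell}{4\kappa}\le4\kappa\,q_i\ell+\frac{q\ell}{4\kappa}.$$
So the expected far contributions sum to at most $8\kappa\mathcal E+\Phi/(2\kappa)$.

Now (4) gives
$$\Phi/2\le11\kappa^2\mathcal E+32\kappa\sqrt{\Phi\mathcal E}\le1035\kappa^2\mathcal E+\Phi/4.$$
Together with (3), this proves the lemma. ∎

*Proof of Proposition 1(i).* Apply Lemma 2 to functions of $Z$, with $\kappa=1+J/\alpha$. By Lemma 1(b), $H(Y^m\mid C)\le J+\alpha$ for all $m$. Monotone convergence gives $\mathbb E[-\log P_{Y\mid C}(\{Y\})]<\infty$, so $Y$ is discrete given $C$.

Let $W$ be the rank of $Y$ among the atoms of $P_{Y\mid C}$, ordered by decreasing mass with lexicographic tie-breaking. Then $(C,W)$ and $(C,Y)$ determine each other, so $W$ has cost at most $\alpha$.

Put $C'=(C,W)$ and fix $S\in\sigma(Z)$. Applying Lemma 2 to $1_{S\cap G}$ for all $G\in\sigma(C')$ shows that
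$$h(P(S\mid C'))\le\kappa\sum_i\mathbb E\big[h(P(S\mid T_i,W))\mid C'\big]\quad\text{a.s.}$$
Let $X$ be finite-valued and $f_x=P(X=x\mid Z)$. By Fubini's theorem, Lemma 3 applies to each $f_x$ conditionally on almost every value of $C'$. For functions $T$ of $Z$ we have $I(X;Z\mid T)=\sum_x\mathbb E\phi(f_x,\mathbb E[f_x\mid T])$. Summing over $x$ and integrating therefore gives
$$I(X;Z\mid C,W)\le10^4\kappa^2\varepsilon(X\mid W)\le10^4\kappa^2\varepsilon(X).$$
General $X$ follows by quantization, which does not increase the defect. ∎

### 6.3 Proof of Proposition 1(ii)

We round a channel to a label with the Poisson functional representation of Li and El Gamal (2018); see also Li and Anantharam (2021). Rounding once, at a cost governed by Hellinger distance, is an idea used by Barak et al. (2008). We prove the estimates we need.

Let $R=(\tau_j,\xi_j)_{j\ge1}$ be a unit-rate Poisson process on $(0,\infty)\times[0,1]$. For nonzero $g\ge0$ in $L^2[0,1]$, let $P_g$ be the law with density $g^2/\|g\|^2$, and put
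$$\iota(g)=\arg\min_j\ \tau_j/g(\xi_j)^2 .$$

**Lemma 4.**

*(a) $\xi_{\iota(g)}$ has law $P_g$.*

*(b) $P(\iota(g)\ne\iota(g'))\le2\|g-g'\|/\|g\|$.*

*(c) Let $T$ be a function of $Z$. Let $g$ depend on $Z$, and let $g'$ and $\beta>1$ depend on $T$. If $R$ is independent of $(Z,1_F)$, then*
$$P(F)\,H_F(\iota(g)\mid T,R)\le\mathbb E\Big[\beta D(P_g\|P_{g'})+\frac{1_F}{\beta-1}\Big].$$
*In particular, $H(\iota(g)\mid T,R)\le\mathbb E[d+2\sqrt d\,]$, where $d=\mathbb E[D(P_g\|P_{g'})\mid T]$.*

*Proof.* In (a) and (c) we may take $\|g\|=\|g'\|=1$. By the mapping theorem, the points $(\tau_j/g(\xi_j)^2,\xi_j)$ with $g(\xi_j)>0$ form a Poisson process with intensity $\mathrm{Leb}\otimes P_g$. This proves (a), and shows that the minimum defining $\iota(g)$ is standard exponential.

For (b), let $a=\min(g,g')^2$ and $b=\max(g,g')^2$. A point $(\tau,\xi)$ attains both minima if no other point $(\tau',\xi')$ has $\tau'\le\tau b(\xi')/a(\xi)$. By the Mecke formula, such a point exists with probability $\int a/\int b$. By Cauchy–Schwarz, $1-\int a/\int b=\int|g^2-g'^2|/\int b\le2\|g-g'\|/\|g\|$.

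For (c), assume the right side is finite. Put $\sigma_j=\tau_j/g'(\xi_j)^2$, $\sigma_*=\min_j\sigma_j$ and $\Sigma=\sum_j(\sigma_*/\sigma_j)^\beta$. Given $Z$, the finite $\sigma_j$ form a unit-rate Poisson process, so $\mathbb E[\Sigma\mid Z]=1+1/(\beta-1)$.

The probability vector $j\mapsto(\sigma_*/\sigma_j)^\beta/\Sigma$ depends only on $(T,R)$. Gibbs' inequality therefore bounds the left side of (c) by
$$\mathbb E\big[1_F\,\beta\log(\sigma_{\iota(g)}/\sigma_*)+1_F\log\Sigma\big].$$
The second term is at most $\mathbb E[1_F/(\beta-1)]$. In the first, the logarithm is nonnegative, so we may drop $1_F$. Given $Z$, the variable $\sigma_*$ is standard exponential, and $\sigma_{\iota(g)}$ is a standard exponential times $(g/g')^2(\xi_{\iota(g)})$. By (a), the logarithm has conditional mean $D(P_g\|P_{g'})$.

For the last claim, take $F$ to be the whole space and $\beta=1+(d+t)^{-1/2}$, and let $t\downarrow0$. ∎

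*Proof of Proposition 1(ii).* Fix $\eta>0$ and apply Lemma 2 to channels, with $\kappa=1+J/\eta$. Then $\varepsilon(Y)\le\eta$. By quantization, $I(X;Z\mid C,Y)\le\kappa\,\varepsilon(X)$ for all $X$.

Let $y(c,\cdot)$ be a jointly measurable map carrying Lebesgue measure on $[0,1]$ to $P_{Y\mid C=c}$. By Lemma 1(b), $I(Y;Z\mid C)<\infty$, so we can define nonnegative unit vectors of $L^2[0,1]$ by
$$v_0(\xi)^2=\frac{dP_{Y\mid Z}}{dP_{Y\mid C}}(y(C,\xi)),\qquad v_i(\xi)^2=\frac{dP_{Y\mid T_i}}{dP_{Y\mid C}}(y(C,\xi))\quad(i=1,2).$$
With $\delta_i=\|v_0-v_i\|$, we have
$$\mathbb E\delta_i^2\le\mathbb E\,D(P_{v_0}\|P_{v_i})=I(Y;Z\mid T_i)\le\eta.\tag{5}$$

We use the following criterion.

$(*)$ *Suppose $\xi^*$ is a function of a seeded label $W$ and its seed, and has conditional density at most $Lv_0^2$ given $Z$. Then $W$ is $L\kappa$-stable.*

Indeed, apply Lemma 1(a) with the kernel $P_{X\mid C,\,Y=y(C,\xi^*)}$. As relative entropy is nonnegative, the resulting bound is at most $L\,\mathbb E D(P_{X\mid Z}\|P_{X\mid C,Y})=L\,I(X;Z\mid C,Y)$.

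**Step 1: the case $\log^+(1/\alpha)\le J$.** By $(*)$, Lemma 4 and (5), the label $\iota(v_0)$ is $\kappa$-stable and has cost at most $2\eta+4\sqrt\eta$. Let $\eta$ be a small universal multiple of $\min(\alpha,\alpha^2)$. Then the cost is at most $\alpha$, and $\kappa\lesssim1+J/\alpha+J/\alpha^2\lesssim\Lambda(J,\alpha)$.

In the remaining case we gain a logarithm by collapsing clusters of the vectors $v_i$ before rounding. This is similar in spirit to the approximation by step functions of Kwok et al. (2013). From now on $\eta$ is below a small universal constant, and $\pi=J/\log(1/\eta)$.

**Step 2: a good scale.** Let $m(x,s)$ be the mass that the conditional law of $v_2$ given $C$ assigns to the closed ball of radius $s$ about $x$. Put $s_k=21^k\eta^{0.4}$, and let $N$ be maximal with $s_N\le\eta^{0.3}$. Then $N\gtrsim\log(1/\eta)$.

Call $k\in\{0,\dots,N-1\}$ *bad* if $m(v_1,s_{k+1})\ge2m(v_1,s_k)$. There are at most $\log_2(1/m(v_1,s_0))$ bad values.

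Let $G=\{\|v_1-v_2\|\le s_0\}$. By (5), $P(G^c)\le4\eta^{0.2}$. Under the law that makes $A$ and $B$ independent given $C$, the variable $1_G/m(v_1,s_0)$ has mean at most one. The Donsker–Varadhan inequality $\mathbb E_Pf\le D(P\|Q)+\log\mathbb E_Qe^f$ thus gives
$$\mathbb E\log\big(1+1_G/m(v_1,s_0)\big)\le J+\log2 .$$
Averaging over $k$, some fixed $k$ is bad with probability at most $(J+\log 2)/(N\log2)+4\eta^{0.2}\lesssim\pi$. Put $s=s_k$.

**Step 3: collapsing clusters.** Call $x$ *heavy* if $m(x,20s)<2m(x,2s)$. Two heavy points cannot be at a distance in $(4s,18s]$. Otherwise their $2s$-balls would be disjoint and contained in both $20s$-balls, so each would have more mass than the other.

Run through a fixed sequence that is dense among the nonnegative unit vectors. Select a point as a *centre* if it is heavy and farther than $4s$ from all earlier centres. The centres depend measurably on $C$ and are more than $18s$ apart.

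If $k$ is not bad, every point within $s$ of $v_1$ is heavy, so $v_1$ is within $5s$ of a centre. Let $O_i$ be the event that $v_i$ is farther than $6s$ from every centre. It is determined by $T_i$. Step 2, together with the event $G$ when $i=2$, gives $P(O_i)\lesssim\pi$.

Define $\Psi$ on the $9s$-ball about each centre $x$ by
$$\Psi(x+te)=x+\tfrac92(t-7s)_+\,e\qquad(\|e\|=1,\ 0\le t\le9s),$$
and as the identity elsewhere. This map is $5$-Lipschitz and moves points by at most $7s$. Put $g_i=\Psi(v_i)$ for $i=0,1,2$. Each $g_i$ equals $v_i$ or is a convex combination of $v_i$ and a centre. It is therefore nonnegative, with norm in $[\frac34,1]$. Moreover $\|g_0-g_i\|\le5\delta_i$, and
$$g_0=g_i\quad\text{on }O_i^c\cap\{\delta_i\le s\}.\tag{6}$$

**Step 4: guessing $\iota(g_0)$.** For $i=1,2$ put $\tilde g_i=\min(g_0,2g_i)$ on $O_i\cap\{\delta_i\le\frac1{20}\}$, and $\tilde g_i=g_i$ otherwise. Then $\tilde g_i\le2g_i$, $\|\tilde g_i-g_i\|\le5\delta_i1_{O_i}$ and $\|\tilde g_i\|\ge\frac12$. Bounding relative entropy by $\chi^2$-divergence gives
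$$D(P_{\tilde g_i}\|P_{g_i})\le16\int(\tilde g_i^2/g_i^2-1)^2\,dP_{g_i}\lesssim\delta_i^2\,1_{O_i}.$$
Since $O_i$ is determined by $T_i$, Lemma 4(c) and Cauchy–Schwarz yield
$$H(\iota(\tilde g_i)\mid T_i,R)\lesssim\eta+\sqrt{\eta\pi}.\tag{7}$$

We will also use the elementary bound
$$P_g(g>2g')\le4\|g-g'\|^2/\|g\|^2.\tag{8}$$
On $O_i\cap\{\delta_i\le\frac1{20}\}$, the indices $\iota(\tilde g_i)$ and $\iota(g_0)$ agree unless $g_0>2g_i$ at $\xi_{\iota(g_0)}$. By (8), this has conditional probability $\lesssim\delta_i^2$. Off that event, (6) and Lemma 4(b) bound the conditional probability of disagreement by a constant times $\delta_i1\{\delta_i>s\}\le\delta_i^2/s$.

Let $F$ be the event that $\iota(\tilde g_i)\ne\iota(g_0)$ for some $i$, or that $g_0>2v_0$ at $\xi_{\iota(g_0)}$. Using (8) once more, we obtain
$$P(F)\lesssim\eta/s+s^2\lesssim\eta^{0.6}.$$

**Step 5: the label.** Let $\iota'$ be defined from an independent copy $R'$ of $R$. With seed $(R,R')$, put
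$$W=(0,\iota(g_0))\ \text{ off }F,\qquad W=(1,\iota'(v_0))\ \text{ on }F.$$
Given $Z$, the selected mark $\xi^*$ has density at most $(4/\|g_0\|^2+1)v_0^2\le9v_0^2$. By $(*)$, $W$ is $9\kappa$-stable.

By (7), and by Lemma 4(c) with $\beta=2$,
$$\begin{aligned}H(W\mid T_i,R,R')&\le h(P(F))+H(\iota(\tilde g_i)\mid T_i,R)+P(F)H_F(\iota'(v_0)\mid T_i,R')\\&\lesssim\eta^{0.6}\log(1/\eta)+\sqrt{\eta\pi}\ \lesssim\ \sqrt{\eta J/\log(1/\eta)}.\end{aligned}$$
If $\log(1/\alpha)>J$, take $\eta=c_0\alpha^2\log(1/\alpha)/J$ with a small universal $c_0$. Then $\eta\le c_0\alpha$, so $\eta$ is small and $\log(1/\eta)\ge\log(1/\alpha)$. Hence the cost is at most $\alpha$, and $9\kappa\lesssim\Lambda(J,\alpha)$. ∎

### 6.4 Proof of Proposition 2

Put $\varrho=J/\alpha$. If $\varrho<32$, then $\Lambda\lesssim1$. Let $B,C$ be constant and let $X=A$ be uniform with $H(A)\ge2\alpha$. Then $\varepsilon(X)=H(A)$ and $I(X;Z\mid W,R)\ge H(A)-\alpha\ge\varepsilon(X)/2$.

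Now let $\varrho\ge32$. Put $J'=J+2\log\varrho+64$ and $\alpha'=J'/\varrho$. Since $J'\lesssim J+\log^+(1/\alpha)$, we have $\Lambda(J,\alpha)\lesssim J'/\alpha'+J'/\alpha'^2$.

It suffices to give an example without $C$, with parameters $(J',\alpha')$, that attains this last ratio up to a constant. Indeed, we may use that example on an event $\{C=1\}$ of probability $J/J'$, and make all variables constant on $\{C=0\}$. A label of cost at most $\alpha$ then has cost at most $\alpha'$ given $C=1$.

In both examples below, $A,B\in[-1,1]^n$. Given $Z$, the coordinates of $X$ are independent signs with means $A_k/2$. Lemma 1(a) and $D\le\chi^2$ give
$$\varepsilon(X)\le\tfrac13\mathbb E\|A-B\|^2.$$
In each case we show that $I(X;Z)\ge n/8$, and that $H(W\mid R)\le n/16$ whenever the cost is at most $\alpha'$. Then
$$I(X;Z\mid W,R)\ge I(X;Z)-H(W\mid R)\ge n/16.$$

**Case 1: $\alpha'>1/96$.** Here the ratio $J'/\alpha'$ suffices. Let $n=\lfloor J'\rfloor$ and let $A$ be uniform on $\{\pm1\}^n$. Obtain $B$ by flipping each coordinate independently with probability $\delta=8\alpha'/n\le\frac12$. Then $I(A;B)\le J'$ and $I(X;Z)=n(\log2-h(\frac14))\ge n/8$.

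Two-function hypercontractivity (O'Donnell, 2014) states that $\mathbb E f(A)g(B)\le\|f\|_p\|g\|_p$ for $p=2-2\delta$. For a law $Q$ of $(A,B)$, take $f^p=dQ_A/dP_A$ and $g^p=dQ_B/dP_B$. The Donsker–Varadhan inequality then gives
$$D(Q_A\|P_A)+D(Q_B\|P_B)\le p\,D(Q\|P).$$
Fix the seed and average this over the conditional laws given $W$. We get $I(W;A)+I(W;B)\le pH(W)$, so the cost is at least $2\delta H(W)$. Hence $H(W\mid R)\le\alpha'/(2\delta)=n/16$. As $\varepsilon(X)\le32\alpha'/3$, the ratio is $\gtrsim J'/\alpha'$.

**Case 2: $\alpha'\le1/96$.** Here the ratio $J'/\alpha'^2$ suffices. Put $n=\lfloor J'/2\rfloor$ and $\ell=\lfloor1/(96\alpha')\rfloor$. Then $n\ge32$ and $\log\ell\le\log\varrho\le n$.

Divide every edge of the cube $\{\pm1\}^n$ into $\ell$ equal segments. The resulting graph is bipartite. Choose a segment uniformly, and let $A$ and $B$ be its endpoints in the two colour classes. There are $n2^{n-1}\ell\le e^{2n}$ segments, so $I(A;B)\le J'$. Also $\varepsilon(X)\le4/(3\ell^2)$. Conditioning on the direction of the segment gives $I(X;Z)\ge(n-1)(\log2-h(\frac14))\ge n/8$.

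Fix a seed value, with cost $t$. At each vertex let $u$ be the best guess of $W$. Call a cube edge *broken* if, on one of its segments, $W$ differs from $u$ at an endpoint. At most a fraction $t$ of the segments have this defect, so the fraction $b$ of broken edges is at most $\ell t$. Along an unbroken edge, $u$ is constant and equals $W$.

Let $V$ be a uniformly chosen end of the cube edge containing the segment. The edge-isoperimetric inequality (Harper, 1964) states that at least $|S|\log_2(2^n/|S|)$ edges leave any $S\subseteq\{\pm1\}^n$. Summing it over the level sets of $u$ gives $H(u(V))\le nb\log2$. Distinguishing broken from unbroken edges, we find
$$H(W)\le H(u(V))+\log2+2nb\le3n\ell t+1.$$
Averaging over the seed gives $H(W\mid R)\le n/32+1\le n/16$. The ratio is therefore $\gtrsim n\ell^2\gtrsim J'/\alpha'^2$. ∎

### 6.5 Proof of Corollary 1

**Step 1: almost common variables are close to functions of $U$.** We show that there is $\gamma(\alpha)$, tending to zero with $\alpha$, with the following property. If $u(T_1)$ and $v(T_2)$ are countably valued and $P(u\ne v)\le\alpha$, then $P(u\ne g(U))\le\gamma(\alpha)$ for some function $g$.

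Let $\Pi_1,\Pi_2,\Pi$ be the conditional expectations given $T_1,T_2,U$, and put $\Gamma=\Pi_1\Pi_2$. By von Neumann's theorem on alternating projections, $\Gamma^mf\to\Pi f$ in $L^2$ for every $f\in L^2$.

Approximate $r$ within $t$ in $L^1(P_C\otimes P_{A\mid C}\otimes P_{B\mid C})$ by a finite sum $\sum_ja_j(T_1)b_j(T_2)$ with bounded factors. For $|f|\le1$, the function $\Gamma f$ is then within $t$ in $L^1$ of $\sum_ja_j\,\mathbb E[b_j\Pi_2f\mid C]$. Both $\Gamma$ and $\Pi$ commute with multiplication by bounded functions of $C$. Hence
$$\|(\Gamma^{m+1}-\Pi)f\|_1\le2t+\sum_j\|b_j\|_\infty\|(\Gamma^m-\Pi)a_j\|_1 .$$
As $t$ is arbitrary, $\omega_m=\sup_{|f|\le1}\|(\Gamma^m-\Pi)f\|_2$ tends to zero.

Assign signs $\sigma(j)$ to the values of $u$ and $v$, and put $f=\sigma(u)$. Since $\Pi_1f=f$,
$$\|f-\Gamma f\|_2\le\|f-\Pi_2f\|_2\le\|f-\sigma(v)\|_2\le2\sqrt\alpha.$$
Thus $\|f-\Pi f\|_2\le2m\sqrt\alpha+\omega_m$. Squaring and averaging over independent fair signs gives
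$$1-\mathbb E\max_jP(u=j\mid U)\le1-\mathbb E\sum_jP(u=j\mid U)^2\le\inf_m(2m\sqrt\alpha+\omega_m)^2=:\gamma(\alpha).$$
Take $g(U)$ to be the conditional mode of $u$.

**Step 2: total variation.** Let $\alpha<1$, and choose $L$ such that $G=\{r\le L\}$ has probability at least $1-\alpha$. By Lemma 1(c), Proposition 1(i) applies under $P(\cdot\mid G)$. It gives a $\lambda$-stable label $W$ of cost at most $\alpha$, for some $\lambda<\infty$. Applying Step 1 to the two best guesses of $W$, we find $g$ with
$$P(G\cap\{W=g(U)\})\ge1-2\alpha-\gamma(2\alpha).$$
Let $M$ be the kernel of $X$ given $(C,W)$ under $P(\cdot\mid G)$. We have $P(G)\varepsilon_G(X)\le\varepsilon(X\mid1_G)\le\varepsilon(X)$. Pinsker's inequality therefore gives
$$\mathbb E\|P_{X\mid Z}-M(C,g(U))\|_{TV}\le\sqrt{\lambda\varepsilon(X)}+2\alpha+\gamma(2\alpha).$$
By Jensen's inequality, the same bound holds with $P_{X\mid U}$ in place of $P_{X\mid Z}$. Add the two bounds, put $X=X_k$, and let first $k\to\infty$ and then $\alpha\to0$.

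**Step 3: mutual information.** Under (I), take $W$ and $\lambda$ from Proposition 1(i). Step 1 provides $g$ such that $F=\{W\ne g(U)\}$ has probability at most $\alpha+\gamma(\alpha)$. By Lemma 1(b) and (c),
$$H(W\mid U)\le h(P(F))+P(F)H_F(W\mid C)\le2h(P(F))+\mathbb E[1_F\log^+r]+\alpha .$$
This tends to zero with $\alpha$, because $\log^+r$ is integrable under (I). The claim follows from
$$I(X;Z\mid U)\le H(W\mid U)+I(X;Z\mid U,W)\le H(W\mid U)+\lambda\varepsilon(X).$$

Finally, statement 1 implies 2 on taking $X=U$. Statement 2 implies 3, and under (I) its mutual information version, by the above. Either version implies 1 on taking a constant sequence. ∎

### 6.6 Proof of Proposition 3

The Markov property gives $X_i\perp B\mid A,C$. Hence $\varepsilon(X_i)=I(X_i;X_j\mid X_S)$ and
$$\theta=I(X_i;Z\mid C)=I(X_i;W\mid C)+I(X_i;Z\mid C,W).$$
Proposition 1(i) gives the inequality. The law of $Z$ does not depend on the structural equation of $X_i$. If no $\delta$ existed, there would be a sequence of variables with defects tending to zero and $I(\,\cdot\,;Z\mid C)\ge\theta_0$, contradicting Corollary 1. ∎

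## References

B. Barak, M. Hardt, I. Haviv, A. Rao, O. Regev and D. Steurer. Rounding parallel repetitions of unique games. *FOCS*, 2008.

P. Berti, L. Pratelli and P. Rigo. Trivial intersection of σ-fields and Gibbs sampling. *Ann. Probab.* 36, 2008.

T. Boege. On the Intersection and Composition properties of conditional independence. arXiv:2504.11978, 2025.

P. Caputo, G. Menz and P. Tetali. Approximate tensorization of entropy at high temperature. *Ann. Fac. Sci. Toulouse Math.* 24, 2015.

I. Csiszár and J. Körner. *Information Theory*, 2nd edition. Cambridge University Press, 2011.

A. P. Dawid. Conditional independence for statistical operations. *Ann. Statist.* 8, 1980.

L. H. Harper. Optimal assignments of numbers to vertices. *J. SIAM* 12, 1964.

M. Hayashi and J. Zhao. Sufficient algebras for conditional double Markovity. arXiv:2611.37023, 2026.

T. Kaced and A. Romashchenko. Conditional information inequalities for entropic and almost entropic points. *IEEE Trans. Inf. Theory* 59, 2013.

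R. Kannan, S. Vempala and A. Vetta. On clusterings: good, bad and spectral. *J. ACM* 51, 2004.

T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan and L. Trevisan. Improved Cheeger's inequality. *STOC*, 2013.

M. Ledoux. A simple analytic proof of an inequality by P. Buser. *Proc. Amer. Math. Soc.* 121, 1994.

C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory* 67, 2021.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64, 2018.

K. Makarychev and Y. Makarychev. Conditionally independent random variables. arXiv preprint, 2005.

K. Makarychev, Y. Makarychev, A. Romashchenko and N. Vereshchagin. A new class of non-Shannon-type inequalities for entropies. *Commun. Inf. Syst.* 2, 2002.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

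J. Peters. On the intersection property of conditional independence and its application to causal discovery. arXiv:1403.0408, 2014.

J. Peters, J. Mooij, D. Janzing and B. Schölkopf. Causal discovery with continuous additive noise models. *J. Mach. Learn. Res.* 15, 2014.

E. San Martín, M. Mouchart and J.-M. Rolin. Ignorable common information, null sets and Basu's first theorem. *Sankhyā* 67, 2005.

T. Tao. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.* 1, 2006.

J. Wentworth and D. Lorell. Does an (approximately) deterministic maximal redund always exist? Problem posted on LessWrong, 2025.
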